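\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\qmin}{v^{\min}_{\mathrm{QP}}}
\newcommand{\smin}{v^{\min}_{\mathrm{SDP}}}
\newcommand{\qmax}{v^{\max}_{\mathrm{QP}}}
\newcommand{\smax}{v^{\max}_{\mathrm{SDP}}}

\title{A short proof of the semidefinite approximation bounds for mixed binary quadratically constrained quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
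Xu, Hong and Luo bounded the approximation ratio of a semidefinite programming (SDP) relaxation for two quadratic programs with $M$ quadratic constraints, of which any $Q$ must be met at a stricter level. We give a short, elementary proof of their bounds that treats the real and complex cases together. We take expectations in the inequality that expresses feasibility of the rounded solution. Convexity then replaces every quadratic form by the squared modulus of one Gaussian variable, so neither rank reduction nor tail estimates for quadratic forms are needed. For the minimization model the proof gives the smaller ratios $3M^2$ in the real case and $2M$ in the complex case, for every $Q$. The real ratio drops to $3QM$ when the unselected constraints are void. The same argument gives the logarithmic bound for the maximization model, and a constant success probability for the rounding procedure in both models.
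\end{abstract}

\noindent{\bf Key words.} quadratically constrained quadratic programming, semidefinite relaxation, randomized rounding, Jensen's inequality

\smallskip
\noindent{\bf AMS subject classifications.} 90C22, 90C20, 90C59

\section{Introduction}
Two problems from wireless communications, multicast beamforming with admission control and interference suppression, led Xu, Hong and Luo \cite{XHL} to a pair of mixed binary quadratically constrained quadratic programs. Their main result is that SDP relaxation approximates both within a factor independent of the dimension and the data. This paper gives a simpler proof of that result.

Throughout, $\F$ is $\R$ or $\C$, the matrices $H_1,\dots,H_M\in\F^{N\times N}$ are Hermitian positive semidefinite, and $Q$ is an integer with $1\le Q\le M$.

\medskip
{\bf The minimization model.} For $0\le\epsilon\le1$, let
\begin{equation}\tag{P1}\label{P1}
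\begin{aligned}
\qmin=\min_{w\in\F^N,\,\beta}\quad&\|w\|^2\\
\text{s.t.}\quad& w^HH_iw\ge \epsilon+(1-\epsilon)\beta_i,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad \beta\in\{0,1\}^M.
\end{aligned}
\end{equation}
Here a transmitter seeks the least power that serves $Q$ users at level $1$ and the others at level $\epsilon$. The ratios proved for this model in \cite[Theorems 2.5--2.7]{XHL} are listed in Table~\ref{tab:old}. For $\epsilon=0$ and $Q=M/2$ they have order $M^3$ over $\R$ and $M^2$ over $\C$.

\medskip
{\bf The maximization model.} For $0<\epsilon\le1$, let
\begin{equation}\tag{P2}\label{P2}
\begin{aligned}
\qmax=\max_{w\in\F^N,\,\beta}\quad&\|w\|^2\\
\text{s.t.}\quad& w^HH_iw\le 1-(1-\epsilon)\beta_i,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad \beta\in\{0,1\}^M.
\end{aligned}
\end{equation}
For this model, \cite[Theorems 3.3 and 3.4]{XHL} guarantee a fraction of order $\epsilon/\ln M$ of the SDP value. The exact statement is Corollary~\ref{cor:max}.

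\medskip
{\bf Our Contributions.} We prove all five theorems with better bounds, keeping the relaxations and rounding procedures of \cite{XHL}. The procedure for \eqref{P1} draws a Gaussian vector $\xi$ with $\E\|\xi\|^2=\smin$ and rescales it to a feasible point $\xi/\sqrt Y$. Feasibility gives $\qmin Y\le\|\xi\|^2$, and therefore
\[
\qmin\,\E Y\le\smin .
\]
It thus suffices to bound one expectation. This can be done using only convex functions of the quadratic forms $\xi^HH_i\xi$, and for convex functions the worst case is a form of rank one. What remains is to integrate $\sqrt s$ or $s$ over an interval.

The gain in order comes from a short inequality for the binary variables (Lemma~\ref{lem:round}). Rounding them multiplies each right-hand side by some factor, and these factors add up to at most $M$.

\medskip
{\bf Related Literature.} For $Q=M$ the binary variables disappear. Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} showed that the worst-case ratio for \eqref{P1} then has order $M^2$ over $\R$ and $M$ over $\C$. The logarithmic bound for \eqref{P2} in that case, and its tightness, go back to Nemirovski, Roos and Terlaky \cite{NRT}.

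The proofs in \cite{XHL} quote from \cite{LSTZ} several rank-dependent tail estimates for Gaussian quadratic forms, with separate versions for the two fields. They then apply a theorem on low-rank SDP solutions and balance the terms of a union bound. A shorter argument for $\epsilon=0$, credited in \cite{XHL} to a referee, invokes the main theorems of \cite{LSTZ} and so rests on the same tools. Related models are analyzed by the same tail estimates in \cite{HLNZ,XH}. So, Ye and Zhang \cite{SYZ} unified the real bounds of \cite{LSTZ,NRT}, also by way of tail estimates for quadratic forms.

The probabilistic ingredients used below are classical. Lemma~\ref{lem:jensen} is a special case of an inequality of Marshall and Proschan \cite{MP}. Yuan and Parrilo \cite{YP} use the same reduction to rank one, for the logarithm, in rounding an SDP relaxation of a product of quadratic forms. Bounding an expected maximum by a threshold plus the sum of the expected excesses is a device of Lai and Robbins \cite{LR}. Lower bounds like \eqref{eq:key} for the expected minimum of dependent scalar Gaussians appear in Gordon, Litvak, Sch\"utt and Werner \cite{GLSW}. Our contribution is their combination with Lemma~\ref{lem:round} and their application to \eqref{P1} and \eqref{P2}. Sections~2 and~3 do not rely on any cited result.

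\medskip
{\bf Notations.} We write $x_+=\max\{x,0\}$, $w^H$ for the conjugate transpose, and $\mathbf 1_{\cE}$ for the indicator of an event $\cE$. The letters $g,g_1,\dots,g_N$ denote independent standard Gaussian variables in $\F$, with $\E|g|^2=1$ and circular symmetry when $\F=\C$. For $X\succeq0$, the law of $X^{1/2}(g_1,\dots,g_N)^T$ is denoted by $\mathcal N_\F(0,X)$. Put
\[
p=\tfrac12\ \text{ if }\F=\R,\qquad p=1\ \text{ if }\F=\C.
\]
Then $\E|g|^4\le3$ and, for $s\ge0$,
\begin{equation}\label{eq:scalar}
\Prob(|g|^2\le s)\le s^p,\qquad \Prob(|g|^2>s)\le e^{-ps}.
\end{equation}
Over $\C$ this holds because $|g|^2$ is exponential with mean $1$. Over $\R$ it holds because the normal density satisfies $\varphi\le\frac12$ and $\varphi(\sqrt s+u)\le e^{-s/2}\varphi(u)$ for $u\ge0$.

\section{Approximation bounds for the minimization model}

\subsection{The SDP relaxation}
Replacing $ww^H$ by a matrix $X\succeq0$ and $\{0,1\}$ by $[0,1]$ gives the relaxation called (SDP2) in \cite{XHL}:
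\begin{equation}\label{SDPmin}
\begin{aligned}
\smin=\min\quad&\Tr[X]\\
\text{s.t.}\quad&\Tr[H_iX]\ge\epsilon+(1-\epsilon)\beta_i,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad\beta\in[0,1]^M,\quad X\succeq0.
\end{aligned}
\end{equation}
We assume that it is feasible, since otherwise both optimal values are $+\infty$. The minimum is attained because the sublevel sets are compact.

\subsection{The randomization procedure}\label{sec:proc}
Fix an optimal solution $(\beta,X)$ of \eqref{SDPmin}, and number the constraints so that $\beta_1\ge\dots\ge\beta_M$. The procedure of \cite{XHL} rounds the first $Q$ entries of $\beta$ to $1$ and the others to $0$. The right-hand sides before and after this step are
\[
a_i=\epsilon+(1-\epsilon)\beta_i,\qquad
b_i=\begin{cases}1,&i\le Q,\\ \epsilon,&i>Q.\end{cases}
\]
Thus $b_i>0$ exactly when $i\le n$, where
\[
n=M\ \text{ if }\epsilon>0,\qquad n=Q\ \text{ if }\epsilon=0.
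\]
The procedure then draws $\xi\sim\mathcal N_\F(0,X)$ and returns
\begin{equation}\label{eq:output}
w=\frac{\xi}{\sqrt Y},\qquad\text{where}\quad Y=\min_{i\le n}Y_i,\quad Y_i=\frac{\xi^HH_i\xi}{b_i}.
\end{equation}

We have $\beta_Q>0$, since otherwise $\sum_i\beta_i\le Q-1$. Hence $\Tr[H_iX]\ge a_i>0$ for $i\le n$. It follows that $\smin>0$, and that $Y>0$ almost surely. By construction $w^HH_iw\ge b_i$ for all $i$, so $w$ and the rounded $\beta$ are feasible for \eqref{P1}.

\subsection{Analysis of the approximation ratio}
We need one lemma for the binary variables and one for the Gaussian vector.

\begin{lemma}\label{lem:round}
We have $\sum_{i\le n}b_i/a_i\le M$.
\end{lemma}

\begin{proof}
If $i\le Q$ then $b_i\ge a_i\ge a_Q$, and if $i>Q$ then $b_i\le a_i\le a_Q$. In either case, for $i\le n$,
\[
\frac{b_i}{a_i}=1+\frac{b_i-a_i}{a_i}\le1+\frac{b_i-a_i}{a_Q}.
\]
The last expression is nonnegative for $i>n$ as well. Its sum over all $i\le M$ equals $M$, because $\sum_ia_i=\sum_ib_i$.
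\end{proof}

\begin{lemma}\label{lem:jensen}
Let $A,X\succeq0$ and $\xi\sim\mathcal N_\F(0,X)$. For every convex $f:[0,\infty)\to[0,\infty)$,
\[
\E f(\xi^HA\xi)\le\E f\big(\Tr[AX]\,|g|^2\big).
\]
\end{lemma}

\begin{proof}
Let $\lambda_j\ge0$ be the eigenvalues of $X^{1/2}AX^{1/2}$, with sum $\lambda=\Tr[AX]$. By rotation invariance, $\xi^HA\xi$ has the law of $\sum_j\lambda_j|g_j|^2$. The case $\lambda=0$ is trivial. Otherwise take expectations in
\[
f\Big(\sum_j\lambda_j|g_j|^2\Big)\le\sum_j\frac{\lambda_j}{\lambda}\,f\big(\lambda|g_j|^2\big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:min}
Let $0\le\epsilon\le1$. Put $\mu=3nM$ if $\F=\R$ and $\mu=2M$ if $\F=\C$. Then
\[
\qmin\le\mu\,\smin .
\]
Moreover, the vector \eqref{eq:output} satisfies $\|w\|^2\le2\mu\,\smin$ with probability at least $1/6$ if $\F=\R$, and at least $1/4$ if $\F=\C$.
\end{theorem}

\begin{proof}
Let $t=1/(nM)$ if $\F=\R$ and $t=1/M$ if $\F=\C$. Lemma~\ref{lem:round}, with the Cauchy--Schwarz inequality in the real case, gives $\sum_{i\le n}(tb_i/a_i)^p\le1$.

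The function $y\mapsto(t-y)_+$ is convex and nonincreasing, and $\Tr[H_iX]\ge a_i$. So Lemma~\ref{lem:jensen} with $A=H_i/b_i$, followed by \eqref{eq:scalar}, gives for $i\le n$
\[
\E(t-Y_i)_+\le\E\Big(t-\frac{a_i}{b_i}|g|^2\Big)_+
=\int_0^t\Prob\Big(|g|^2\le\frac{sb_i}{a_i}\Big)\,ds
\le\frac{t}{p+1}\Big(\frac{tb_i}{a_i}\Big)^p .
\]
Since $\min\{Y,t\}\ge t-\sum_{i\le n}(t-Y_i)_+$, we obtain
\begin{equation}\label{eq:key}
\E Y\ge\E\min\{Y,t\}\ge t-\frac{t}{p+1}=\frac1\mu .
\end{equation}
Feasibility of $w$ implies $\qmin Y\le\|\xi\|^2$ almost surely. Taking expectations yields $\qmin/\mu\le\Tr[X]=\smin$, which is the first claim.

For the second, let $\cE$ be the event $\|\xi\|^2/Y\le2\mu\,\smin$. Then
\[
\min\{Y,t\}\le t\,\mathbf 1_{\cE}+\frac{\|\xi\|^2}{2\mu\,\smin}.
\]
By \eqref{eq:key}, $1/\mu\le t\Prob(\cE)+1/(2\mu)$. Hence $\Prob(\cE)\ge1/(2\mu t)$, which is $1/6$ over $\R$ and $1/4$ over $\C$.
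\end{proof}

\begin{table}[ht]
\centering
\caption{The ratios of \cite{XHL} for \eqref{P1}, where $c=\epsilon+\frac{1-\epsilon}{M-Q+1}$.}\label{tab:old}
\smallskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|}\hline
$\F$&$\epsilon$&Ratio $\bar\mu$ in \cite{XHL}&Ratio $\mu$ here\\\hline
$\R$&$0<\epsilon<1$&$\max\Big\{\frac{27}{\pi}\big(M-Q+\frac{Q}{\sqrt c}\big)^2,\ \frac{12(\sqrt{2M}-1)^2}{(\pi-2)^2c}\Big\}$&$3M^2$\\\hline
$\C$&$0<\epsilon<1$&$\max\Big\{8\big(M-Q+\frac Qc\big),\ \frac{24(\sqrt M-1)^2}{c}\Big\}$&$2M$\\\hline
$\R$&$\epsilon=0$&$\frac{27}{\pi}Q^2(M-Q+1)$&$3QM$\\\hline
$\C$&$\epsilon=0$&$\max\{8Q,\ 24(\sqrt Q-1)^2\}\,(M-Q+1)$&$2M$\\\hline
\end{tabular}
\end{table}

\begin{corollary}[{\cite[Theorems 2.5--2.7]{XHL}}]
In each row of Table~\ref{tab:old}, $\qmin\le\bar\mu\,\smin$.
\end{corollary}

\begin{proof}
We have $c\le1$, $27/\pi>6$ and $Q(M-Q+1)=M+(Q-1)(M-Q)\ge M$. Hence $\bar\mu\ge2\mu$ in each row.
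\end{proof}

Because $\bar\mu\ge2\mu$, Theorem~\ref{thm:min} also contains the algorithmic guarantee of \cite{XHL}, where one sample achieves the ratio $\bar\mu$ with probability at least $0.0758\ldots$ over $\R$ and $1/6$ over $\C$.

\section{Approximation bounds for the maximization model}

\subsection{The SDP relaxation}
The relaxation of \eqref{P2}, called (SDP3) in \cite{XHL}, is
\begin{equation}\label{SDPmax}
\begin{aligned}
\smax=\max\quad&\Tr[X]\\
\text{s.t.}\quad&\Tr[H_iX]\le1-(1-\epsilon)\beta_i,\quad i=1,\dots,M,\\
&\textstyle\sum_i\beta_i=Q,\quad\beta\in[0,1]^M,\quad X\succeq0.
\end{aligned}
\end{equation}
If the $H_i$ have a common nonzero null vector, both optimal values are $+\infty$. We therefore assume $\sum_iH_i\succ0$. The feasible set is then compact, and $\smax>0$ because $\epsilon>0$.

\subsection{Approximation ratio}
Fix an optimal solution $(\beta,X)$ of \eqref{SDPmax} with $\beta_1\ge\dots\ge\beta_M$, and round $\beta$ as in Section~\ref{sec:proc}. The right-hand sides become $b_i=\epsilon$ for $i\le Q$ and $b_i=1$ for $i>Q$. Draw $\xi\sim\mathcal N_\F(0,X)$ and return
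\begin{equation}\label{eq:outputmax}
w=\frac{\xi}{\sqrt Z},\qquad\text{where}\quad Z=\max_{i\le M}Z_i,\quad Z_i=\frac{\xi^HH_i\xi}{b_i}.
\end{equation}
Almost surely $\xi\ne0$, so $Z>0$ and the result is feasible for \eqref{P2}. Let $m$ be the number of nonzero matrices $H_i$, and put $\tilde c=1-\frac{1-\epsilon}{M-Q+1}$.

\begin{theorem}\label{thm:max}
Let $0<\epsilon\le1$ and $\nu=\dfrac{\tilde c}{\epsilon}\cdot\dfrac{1+\ln m}{p}$. Then $\qmax\ge\smax/\nu$. Moreover, the vector \eqref{eq:outputmax} satisfies $\|w\|^2\ge\smax/(2\nu)$ with probability at least $1/12$.
\end{theorem}

\begin{proof}
Put $\rho=\tilde c/\epsilon\ge1$. As in \cite{XHL}, the inequality $Q=\sum_i\beta_i\le Q-1+(M-Q+1)\beta_Q$ gives $\beta_i\ge1/(M-Q+1)$ for $i\le Q$. Hence $\Tr[H_iX]/b_i\le\rho$ for every $i$.

Let $t=(\rho/p)\ln m$. The function $y\mapsto(y-t)_+$ is convex and nondecreasing, so Lemma~\ref{lem:jensen} and \eqref{eq:scalar} give
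\[
\E Z\le t+\sum_{i:\,H_i\ne0}\E(Z_i-t)_+
\le t+m\,\E(\rho|g|^2-t)_+
\le t+m\int_t^\infty e^{-ps/\rho}\,ds=\nu .
\]
Feasibility of $w$ implies $\|\xi\|^2\le\qmax Z$ almost surely. Taking expectations proves the first claim.

For the second, let $R=\|\xi\|^2/\smax$. Then $\E R=1$, and $\E R^2\le\E|g|^4\le3$ by Lemma~\ref{lem:jensen}. The event in question is $\cE=\{R\ge Z/(2\nu)\}$, and $R\le R\,\mathbf 1_{\cE}+Z/(2\nu)$. By the Cauchy--Schwarz inequality, $1\le\sqrt{3\Prob(\cE)}+\frac12$, so $\Prob(\cE)\ge1/12$.
\end{proof}

\begin{corollary}[{\cite[Theorems 3.3 and 3.4]{XHL}}]\label{cor:max}
Let $K=\sum_i\min\{\operatorname{rank}H_i,\sqrt{2M}\}$. Then
\[
\qmax\ge\frac{\epsilon}{\tilde c}\cdot\frac{\smax}{200\ln(50K)}\ \text{ if }\F=\R,\qquad
\qmax\ge\frac{\epsilon}{\tilde c}\cdot\frac{\smax}{4\ln(100K)}\ \text{ if }\F=\C.
\]
\end{corollary}

\begin{proof}
Since $K\ge m$, each right-hand side is at most $\smax/(2\nu)$.
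\end{proof}

\section{Conclusion and Discussion}
Ranks enter the earlier analysis through tail probabilities. The indicator of a tail is not convex, so Lemma~\ref{lem:jensen} does not apply to it. Its integral over the threshold, $(t-y)_+$ or $(y-t)_+$, is convex, and this integral is all that the approximation ratio requires.

The following example limits any further improvement of Theorem~\ref{thm:min}.

\medskip
{\bf Example 4.1.} Let $\epsilon=0$, $Q=1$ and $H_i=I$ for all $i$. Then $\qmin=1$ and $\smin=1/M$. The true ratio is $M$, while Theorem~\ref{thm:min} gives $3M$ over $\R$ and $2M$ over $\C$.

\medskip
If only the optimal values are of interest, the factors $3$ and $2$ can be removed by quoting two plank theorems, neither of which was used above. For unit vectors $u_i\in\F^N$ and numbers $\tau_i>0$, they provide $w\in\F^N$ with $|u_i^Hw|\ge\tau_i$ for all $i$, and with $\|w\|\le\sum_i\tau_i$ over $\R$ (Bang \cite{Bang}) or $\|w\|^2\le\sum_i\tau_i^2$ over $\C$ (Ball \cite{Ball}).

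In the notation of Section~2, for $i\le n$ let $\lambda_i$ be the largest eigenvalue of $H_i$, let $u_i$ be a corresponding unit eigenvector, and let $\tau_i^2=b_i/\lambda_i$. The resulting $w$ is feasible, since $w^HH_iw\ge\lambda_i|u_i^Hw|^2\ge b_i$. Also $a_i\le\Tr[H_iX]\le\lambda_i\smin$, so Lemma~\ref{lem:round} gives $\sum_i\tau_i^2\le M\smin$. The ratio is therefore at most $M$ over $\C$ and, by the Cauchy--Schwarz inequality, at most $nM$ over $\R$. Example~4.1 attains both bounds.

\end{document}
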